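\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\MSE}{\operatorname{MSE}}

\title{A Short Proof that Transfer Learning Improves on Mallows' Cp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen, Sahinidis and Gao that, for orthogonal designs and sufficiently similar tasks, Mallows' Cp with transfer learning (TLCp) has a smaller mean squared error (MSE) than Mallows' Cp. We show that the MSE of Cp increases strictly with the noise level, because its derivative consists of Gaussian tails and sums of squares. When the two tasks coincide, TLCp is Cp at a lower noise level, and dominated convergence carries the comparison to nearby tasks. The original theorem excludes regression coefficients of intermediate size. Our argument covers all coefficients and holds for each feature separately. It also applies to the Bayesian information criterion for target samples of size between $2$ and $10^5$.
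\end{abstract}

\section{Introduction}

Information criteria such as Mallows' Cp \citep{mallows} and the Bayesian information criterion (BIC) \citep{schwarz} select features by charging a fixed price for each regressor. With few observations the selection is unreliable, and it is natural to borrow data from a related task. \citet{evgeniou} proposed to do so by splitting the coefficients of each task into a shared part and a penalized individual part.

\citet{chen} combined this scheme with Cp and called the result TLCp. Their main accuracy result, Theorem~20,\footnote{Statement numbers refer to the arXiv version of \citet{chen}.} concerns orthogonal designs and an explicit tuning rule. It says that TLCp has a strictly smaller mean squared error (MSE) than Cp if the tasks are close and every true coefficient is either very small or sufficiently large. Their proof, the only one we know of, expresses the MSE of TLCp through a bivariate Gaussian integral over an ellipse. For identical tasks, it bounds this integral from above and its Cp counterpart from below, and compares the two exponential bounds. Small coefficients need a separate calculation.

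We keep two ideas of \citet{chen}. One is to treat identical tasks first and then perturb. The other, from the proof of their Lemma~19, is that for identical tasks the MSE of TLCp has the form of the MSE of Cp with a larger sample size. What we change is the comparison. The two errors are values of one function at two noise levels, so it is enough to find the sign of one derivative.

That function is the risk of hard thresholding. Its exact expression is classical \citep{dj}, and \citet{erkmen} and \citet{dasgupta} studied how it rises and falls with the signal. Differentiating a thresholding risk in the noise level, with the threshold proportional to the noise, is also a known device: \citet{dmm} used the monotonicity and concavity of this map for soft thresholding. For hard thresholding, monotonicity fails when the threshold is large (Remark~\ref{rem:large}). We have not seen it stated for the threshold of Cp, where it follows from a one-line identity.

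This paper makes three contributions. (1) We prove the theorem directly from the definitions of the two estimators, using only calculus and dominated convergence. (2) We remove the restriction on the coefficients, and obtain a similarity radius that depends neither on them nor on the number of features. (3) We extend the result to a range of penalties that includes BIC for $2\le n\le 10^5$. \citet{chen} left the MSE comparison for BIC to future work.

Section~2 defines the model and the estimators. Section~3 treats Cp, and Section~4 compares it with TLCp. Section~5 considers other penalties, and Section~6 concludes. The proofs are collected in Appendix~A.

\section{Background}

This section fixes the notation and recalls the two procedures.

\subsection{Preliminaries}

The target and source data are
\[
\bm y=\bm X\bm\beta+\bm\varepsilon\in\R^n,\qquad
\tilde{\bm y}=\tilde{\bm X}(\bm\beta+\bm\delta)+\bm\eta\in\R^m,
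\]
where $\bm\beta,\bm\delta\in\R^k$, and $\bm\varepsilon\sim\mathcal N(0,\sigma_1^2I)$ and $\bm\eta\sim\mathcal N(0,\sigma_2^2I)$ are independent, with $\sigma_1,\sigma_2>0$. The designs are orthogonal: $\bm X^\top\bm X=nI$ and $\tilde{\bm X}^\top\tilde{\bm X}=mI$. We put
\[
s=\frac{\sigma_1}{\sqrt n},\qquad t=\frac{\sigma_2}{\sqrt m},\qquad
\bm Z=\frac1n\bm X^\top\bm y,\qquad \bm H=\frac1m\tilde{\bm X}^\top\tilde{\bm y}.
\]
Thus $Z_i\sim\mathcal N(\beta_i,s^2)$ and $H_i\sim\mathcal N(\beta_i+\delta_i,t^2)$ are independent. The MSE of an estimator $\hat{\bm\beta}$ is $\E\|\hat{\bm\beta}-\bm\beta\|_2^2$. We write $\varphi$ for the standard normal density and $\bar\Phi(b)=\int_b^\infty\varphi(x)\,dx$.

\subsection{Mallows' Cp}

The Cp estimator $\hat{\bm a}$ minimizes
\begin{equation}\label{eq:cp}
\|\bm y-\bm X\bm a\|_2^2+\lambda\|\bm a\|_0,
\end{equation}
where $\|\bm a\|_0$ counts the nonzero entries. Except in Section~5, $\lambda=2\sigma_1^2$.

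\subsection{Transfer Learning with Mallows' Cp}

Write $\bm w_1=\bm w_0+\bm v_1$ and $\bm w_2=\bm w_0+\bm v_2$. The TLCp estimator $\hat{\bm w}_1$ is the value of $\bm w_1$ at a minimizer, over $\bm w_0,\bm v_1,\bm v_2\in\R^k$, of
\begin{equation}\label{eq:tlcp}
\lambda_1\|\bm y-\bm X\bm w_1\|_2^2+\lambda_2\|\tilde{\bm y}-\tilde{\bm X}\bm w_2\|_2^2
+\frac12\sum_{i=1}^k\lambda_3^i\left[(v_1^i)^2+(v_2^i)^2\right]+\lambda_4\bar p .
\end{equation}
Here $\bar p$ is the number of indices $i$ with $(w_1^i,w_2^i)\ne(0,0)$. The value $\lambda_3^i=\infty$ imposes $v_1^i=v_2^i=0$. In both \eqref{eq:cp} and \eqref{eq:tlcp} we drop a feature in case of a tie, which has probability zero.

\section{Risk of Mallows' Cp with Orthogonal Design}

We begin with the familiar fact that orthogonal Cp is hard thresholding.

\begin{proposition}\label{prop:cp}
For $i=1,\dots,k$, we have $\hat a_i=Z_i\ind{Z_i^2>2s^2}$.
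\end{proposition}

\begin{proof}
See Appendix~A.
\end{proof}

For $\beta\in\R$, $u>0$ and $\xi\sim\mathcal N(0,1)$, define
\begin{equation}\label{eq:R}
R(\beta,u)=\E\Big[(\beta+u\xi)\ind{(\beta+u\xi)^2>2u^2}-\beta\Big]^2,
\end{equation}
so that $\E(\hat a_i-\beta_i)^2=R(\beta_i,s)$. The next lemma is the key step.

\begin{lemma}\label{lem:mono}
For every $\beta\in\R$, the function $u\mapsto R(\beta,u)$ is strictly increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

Thus Cp gains from any reduction of the noise, even at the critical values $\beta=\pm\sqrt2\,s$, where it drops the feature about half of the time.

\section{Comparison of TLCp with Cp}

In this section we recall the tuning rule, solve the tuned problem, and state the main theorem.

\subsection{Parameter Tuning}

The rule of \citet{chen} is
\begin{equation}\label{eq:tuning}
\lambda_1=\sigma_2^2,\qquad\lambda_2=\sigma_1^2,\qquad
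\lambda_3^i=\frac{4\sigma_1^2\sigma_2^2}{\delta_i^2},\qquad
\lambda_4=\min_{1\le i\le k}\frac{\lambda\left(2-Q_i/\sqrt{M_iN_i}\right)}{4\sigma_1^2G_i^2},
\end{equation}
where, with $T_i=\delta_i^2+s^2+t^2$,\footnote{\citet{chen} define these quantities for arbitrary parameters by $M_i=\lambda_2m-\tilde D$, $N_i=\lambda_1n-\tilde D$ and $Q_i=-2\tilde D$. Here $\tilde D=\lambda_1nD_1^2+\lambda_2mD_2^2+\lambda_3^iD_3^2$, and $(D_1,D_2,D_3)$ is $(\lambda_2\lambda_3^i/n,\ \lambda_1\lambda_3^i/m,\ 2\lambda_1\lambda_2)$ divided by $4\lambda_1\lambda_2+\lambda_2\lambda_3^i/n+\lambda_1\lambda_3^i/m$. Under \eqref{eq:tuning} this triple is $(s^2,t^2,\delta_i^2/2)/T_i$. Hence $\tilde D=\sigma_1^2\sigma_2^2/T_i$, which gives the displayed values.}
\[
M_i=\frac{\sigma_1^2m(\delta_i^2+s^2)}{T_i},\quad
N_i=\frac{\sigma_2^2n(\delta_i^2+t^2)}{T_i},\quad
Q_i=-\frac{2\sigma_1^2\sigma_2^2}{T_i},\quad
G_i^{-2}=M_it^2+N_is^2 .
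\]
Substitution gives $\lambda_4=\sigma_1^2\sigma_2^2\,c$, where
\begin{equation}\label{eq:c}
c=\min_{1\le i\le k}\gamma(\delta_i),\qquad
\gamma(\delta)=\left(1+\frac{\delta^2}{\delta^2+s^2+t^2}\right)
\left(1+\frac{st}{\sqrt{(\delta^2+s^2)(\delta^2+t^2)}}\right).
\end{equation}
We will use only that $\gamma$ is continuous, $0<\gamma\le4$ and $\gamma(0)=2$.

\subsection{The Tuned TLCp Estimator}

Define the effective noise level $r(\delta)\in(0,s)$ by
\[
\frac1{r(\delta)^2}=\frac1{s^2}+\frac1{t^2+\delta^2}.
\]
The next statement is the solution found by \citet[Proposition~8]{chen}, specialized to \eqref{eq:tuning} and rearranged. We derive it afresh by completing a square.

\begin{proposition}\label{prop:tlcp}
Under the rule \eqref{eq:tuning}, for $i=1,\dots,k$,
\begin{equation}\label{eq:solution}
\hat w_1^i=W_i\ind{\frac{W_i^2}{r(\delta_i)^2}+\frac{\delta_i^2H_i^2}{t^2(t^2+\delta_i^2)}>c},
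\qquad
W_i=r(\delta_i)^2\left(\frac{Z_i}{s^2}+\frac{H_i}{t^2+\delta_i^2}\right).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~A.
\end{proof}

If $\bm\delta=\bm0$, then $c=2$ and $W_i\sim\mathcal N(\beta_i,r(0)^2)$. The risk of $\hat w_1^i$ is then $R(\beta_i,r(0))$, which is less than $R(\beta_i,s)$ by Lemma~\ref{lem:mono}.

\subsection{MSE of the Orthogonal TLCp Estimator}

The inequality persists for small $\bm\delta$, on a neighborhood that is the same for all $\bm\beta$.

\begin{theorem}\label{thm:main}
Let TLCp be tuned by \eqref{eq:tuning}. There is a constant $\kappa=\kappa(\sigma_1,\sigma_2,m,n)>0$ such that, for every $k$, every $\bm\beta\in\R^k$ and every $\bm\delta\in\R^k$ with $\|\bm\delta\|_\infty<\kappa$,
\begin{equation}\label{eq:main}
\E(\hat w_1^i-\beta_i)^2<\E(\hat a_i-\beta_i)^2,\qquad i=1,\dots,k.
\end{equation}
In particular, $\MSE(\hat{\bm w}_1)<\MSE(\hat{\bm a})$.
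\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{remark}
Theorem~20 of \citet{chen} asserts that there are $\rho,\tilde\kappa>0$, depending on $\sigma_1,\sigma_2,m,n$, such that $\MSE(\hat{\bm w}_1)<\MSE(\hat{\bm a})$ under \eqref{eq:tuning} whenever $\|\bm\delta\|_2<\tilde\kappa$ and each $i$ satisfies
\[
\beta_i^2\ge2s^2\left[1+\sqrt{-\ln\left(\frac{\sqrt\pi}{8}\cdot\frac{s^2}{s^2+t^2}\right)}\right]^2
\quad\text{or}\quad\beta_i^2<\rho^2 .
\]
Since $\|\bm\delta\|_\infty\le\|\bm\delta\|_2$, this follows from Theorem~\ref{thm:main} with $\tilde\kappa=\kappa$ and any $\rho>0$. Theorem~\ref{thm:main} also covers the critical coefficients, for which they compared the two errors by simulation.
\end{remark}

\begin{remark}
Some condition on $\bm\delta$ is necessary. Take $k=1$ and $\beta_1=0$, fix the noise, and let $\delta_1\to\infty$. By \eqref{eq:solution}, the feature is eventually kept and $\hat w_1^1\to Z_1$. Fatou's lemma then gives $\liminf\MSE(\hat{\bm w}_1)\ge s^2>R(0,s)=\MSE(\hat{\bm a})$.
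\end{remark}

\section{Extensions}

The same argument handles other prices per regressor. Let $\lambda=\tau^2\sigma_1^2$, with $\tau>0$, in both \eqref{eq:cp} and \eqref{eq:tuning}. Cp corresponds to $\tau^2=2$, and BIC with known variance to $\tau^2=\ln n$.

\begin{theorem}\label{thm:bic}
If $6-4\sqrt2\le\tau^2\le6+4\sqrt2$, then Theorem~\ref{thm:main} holds for $\lambda=\tau^2\sigma_1^2$, with $\kappa$ depending also on $\tau$. In particular, it holds for BIC when $2\le n\le10^5$.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{remark}\label{rem:large}
We do not claim that this range is sharp, but an upper bound on $\tau$ is needed. Let $R_\tau$ denote \eqref{eq:R} with $2u^2$ replaced by $\tau^2u^2$, and take $\beta=\tau s/4$. Then $\partial_uR_\tau(\beta,s)$ is the sum of the expression \eqref{eq:deriv} at $(\mu,b)=(\tau/4,3\tau/4)$ and at $(-\tau/4,5\tau/4)$. As $\tau\to\infty$, these two terms are $-(1+o(1))\,s\tau^3\varphi(3\tau/4)/8$ and $O(s\tau^3\varphi(5\tau/4))$, so the sum is negative for large $\tau$. Fix such a $\tau$ and take $\sigma_2$ large, so that $r(0)$ lies just below $s$. Then $R_\tau(\beta,r(0))>R_\tau(\beta,s)$, and transfer is harmful even though $\bm\delta=\bm0$.
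\end{remark}

\section{Conclusions}

For similar tasks and orthogonal designs, TLCp improves on Cp because pooling lowers the noise level and the risk of Cp is monotone in that level. This gives the theorem of \citet{chen} without any condition on the coefficients. As in their theorem, the tuning rule uses the true $\bm\delta$, $\sigma_1$ and $\sigma_2$, and the radius $\kappa$ is not explicit. Our results do not cover estimated tuning parameters or non-orthogonal designs.

\appendix

\section{Proofs of the results}

The first four proofs make up the whole argument for Theorem~\ref{thm:main}. They use no result from the references.

\begin{proof}[\bf Proof of Proposition~\ref{prop:cp}]
Divide \eqref{eq:cp} by $\sigma_1^2$. Up to an additive constant, it becomes
\[
\sum_{i=1}^k\left[\frac{(a_i-Z_i)^2}{s^2}+2\cdot\ind{a_i\ne0}\right].
\]
Dropping the $i$-th feature costs $Z_i^2/s^2$. Keeping it, with $a_i=Z_i$, costs $2$.
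\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mono}]
The squared error in \eqref{eq:R} is $u^2\xi^2$ if $|\beta+u\xi|>\sqrt2\,u$, and $\beta^2$ otherwise. Since $\varphi$ is even,
\[
R(\beta,u)=\beta^2+f(\beta,u)+f(-\beta,u),\qquad
f(\beta,u)=\int_{\sqrt2-\beta/u}^{\infty}(u^2x^2-\beta^2)\varphi(x)\,dx .
\]
It suffices to show that $\partial_uf(\beta,u)>0$ for all real $\beta$. Put $\mu=\beta/u$ and $b=\sqrt2-\mu$, so that $\partial_ub=\mu/u$. Integration by parts gives $\int_b^\infty x^2\varphi(x)\,dx=\bar\Phi(b)+b\varphi(b)$, and hence
\begin{align}
\partial_uf(\beta,u)&=2u\int_b^\infty x^2\varphi(x)\,dx-(u^2b^2-\beta^2)\,\varphi(b)\,\frac{\mu}{u}\notag\\
&=u\Big\{2\bar\Phi(b)+\big[2b+\mu(\mu^2-b^2)\big]\varphi(b)\Big\}.\label{eq:deriv}
\end{align}
Because $\mu+b=\sqrt2$, the bracket is a sum of squares:
\begin{equation}\label{eq:sos}
2b+\mu(\mu^2-b^2)=\sqrt2\,\big[(\mu+b)b+\mu(\mu-b)\big]=\sqrt2\,(\mu^2+b^2).
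\end{equation}
So \eqref{eq:deriv} is positive.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tlcp}]
For given $\bm w_1,\bm w_2$, the best choice in \eqref{eq:tlcp} is $\bm w_0=(\bm w_1+\bm w_2)/2$. Make this choice and divide by $\sigma_1^2\sigma_2^2$. Up to an additive constant, the objective is a sum over the features. Omitting the index $i$, each summand is $q(w_1,w_2)+c\,\ind{(w_1,w_2)\ne(0,0)}$, where
\[
q(w_1,w_2)=\frac{(w_1-Z)^2}{s^2}+\frac{(w_2-H)^2}{t^2}+\frac{(w_1-w_2)^2}{\delta^2}.
\]
For $\delta=0$, the last term stands for the constraint $w_1=w_2$. In either case, with $r=r(\delta)$,
\[
\min_{w_2}q(w_1,w_2)=\frac{(w_1-Z)^2}{s^2}+\frac{(w_1-H)^2}{t^2+\delta^2}
=\frac{(w_1-W)^2-W^2}{r^2}+\frac{Z^2}{s^2}+\frac{H^2}{t^2+\delta^2}.
\]
Thus the minimizer of $q$ has $w_1=W$, and
\[
q(0,0)-\min q=\frac{W^2}{r^2}+\frac{H^2}{t^2}-\frac{H^2}{t^2+\delta^2}
=\frac{W^2}{r^2}+\frac{\delta^2H^2}{t^2(t^2+\delta^2)} .
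\]
The feature is kept exactly when this gain exceeds its price $c$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Fix $\sigma_1,\sigma_2,m,n$ and suppose that no $\kappa$ works. Then for each $j\ge1$ there is a problem with $\|\bm\delta\|_\infty<1/j$ in which \eqref{eq:main} fails for some feature. Let $\beta_j$ and $\delta_j$ be the parameters of that feature, and let $c_j$ be the price \eqref{eq:c} in that problem. From here on, subscripts index the problems. We have $\delta_j\to0$. Also $c_j\to2$, because $c_j$ is a value of $\gamma$ on $(-1/j,1/j)$. Passing to a subsequence, we may assume that $\beta_j\to\beta\in[-\infty,\infty]$.

Take independent standard normal variables $\xi,\zeta$, and put $Z_j=\beta_j+s\xi$ and $H_j=\beta_j+\delta_j+t\zeta$. Define $\hat a_j$, $W_j$ and $\hat w_j$ from them by the formulas of Propositions~\ref{prop:cp} and~\ref{prop:tlcp}. By assumption,
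\begin{equation}\label{eq:contra}
\E(\hat w_j-\beta_j)^2\ge\E(\hat a_j-\beta_j)^2\qquad\text{for all }j.
\end{equation}
With $r_0=r(0)<s$, we have pointwise
\[
W_j-\beta_j=r(\delta_j)^2\left(\frac\xi s+\frac{\delta_j+t\zeta}{t^2+\delta_j^2}\right)\longrightarrow r_0\xi',
\qquad\text{where }\xi'=r_0\left(\frac\xi s+\frac\zeta t\right)\sim\mathcal N(0,1).
\]

TLCp replaces $W_j$ by zero only if $|W_j|\le r(\delta_j)\sqrt{c_j}\le2s$, so $|\hat w_j-W_j|\le2s$. Likewise $|\hat a_j-Z_j|\le2s$. Since $W_j$ is a convex combination of $Z_j$ and $H_j$, both $|\hat w_j-\beta_j|$ and $|\hat a_j-\beta_j|$ are at most $s|\xi|+t|\zeta|+1+2s$. This bound is square integrable and does not depend on $j$, so dominated convergence applies to both sides of \eqref{eq:contra}.

If $\beta=\pm\infty$, then $|W_j|\to\infty$ and $|Z_j|\to\infty$, so both procedures eventually keep the feature. Their errors tend to $r_0\xi'$ and $s\xi$. Then \eqref{eq:contra} gives $r_0^2\ge s^2$, which is false.

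If $\beta$ is finite, then $W_j\to W=\beta+r_0\xi'$, $Z_j\to Z=\beta+s\xi$ and $\delta_jH_j\to0$. Outside the null event where $W^2=2r_0^2$ or $Z^2=2s^2$, it follows that
\[
\hat w_j\to W\ind{W^2>2r_0^2},\qquad\hat a_j\to Z\ind{Z^2>2s^2}.
\]
Then \eqref{eq:contra} gives $R(\beta,r_0)\ge R(\beta,s)$, which contradicts Lemma~\ref{lem:mono}.

This proves \eqref{eq:main}. Summing over the features gives the inequality for the MSE.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bic}]
Proposition~\ref{prop:cp} holds with $\tau^2$ in place of $2$, and Proposition~\ref{prop:tlcp} holds with $c=(\tau^2/2)\min_i\gamma(\delta_i)$. Formula \eqref{eq:deriv} holds with $b=\tau-\mu$, and \eqref{eq:sos} becomes
\[
2b+\mu(\mu^2-b^2)=\frac1\tau\left[2b^2+(2-\tau^2)\mu b+\tau^2\mu^2\right].
\]
This quadratic form is nonnegative when $(2-\tau^2)^2\le8\tau^2$, that is, when $|\tau^2-6|\le4\sqrt2$. As $\bar\Phi(b)>0$, Lemma~\ref{lem:mono} holds for $R_\tau$. The proof of Theorem~\ref{thm:main} now applies with the limiting price $\tau^2$ in place of $2$, and with the bound $\sqrt2\,\tau s$ in place of $2s$. For BIC, note that $6-4\sqrt2<0.35<\ln2$ and $\ln10^5<11.6<6+4\sqrt2$.
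\end{proof}

\end{document}
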